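\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\eps{\varepsilon}
\def\red{{\rm red}}
\def\dd{\,{\rm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cstarfull}{C^\star_{full}}
\newcommand*{\unit}[1]{\operatorname{U}_{#1}(\C)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Relaxation order versus dimension in upper bound hierarchies\\ for noncommutative polynomial optimization}
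\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work analyzes the upper bound hierarchies of Klep, Magron, Mass\'e and Vol\v{c}i\v{c} for minimal eigenvalues of noncommutative polynomials, with states given by Haar integration over unitary matrices of size $N$.

Their behavior is governed by the ratio between the relaxation order $d$ and $N$. As both grow, the bounds converge to the minimal eigenvalue of every polynomial if and only if $d/N\to\infty$. They converge instead to the bottom of the spectrum in the regular representation if and only if $d/N\to0$. For every correlation Bell inequality in which some party has at least three settings, the error has exact order $\min\{1,N/d\}^2$.

For every bipartite Bell inequality with binary outcomes, the order needed to reach a given violation is the square of the entanglement dimension needed to reach it, up to a fixed loss in the violation and a factor polynomial in the number of settings. No mixture of Haar states does better. The main tool is an isometric embedding of polynomials of degree $d$ in Haar unitaries into a multiple of the regular representation, which intertwines the generators up to $O(d/N)$.
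\end{abstract}

\section{Introduction}
\label{sec:intro}

We study how many steps of an upper bound hierarchy are needed to approximate the minimal eigenvalue of a noncommutative polynomial, with Bell inequalities as the main application.
In the commutative setting, \cite{lasserre2011new} bounds the minimum of a polynomial from above by integrating it against sum of squares densities of degree $2d$ with respect to a reference measure.
Each bound is a \emph{generalized eigenvalue}, and a univariate variant appears in \cite{lasserre2021connecting}.
These schemes are well understood. The worst-case error has order $1/d^2$ on the box for suitable measures by \cite{deklerk20}, and is $O(\log^2d/d^2)$ on convex bodies by \cite{slot22}; see \cite{gribling26} for the Gaussian measure.

In the noncommutative setting, \cite{kmmv24} replace the measure by a sequence of states on a C*-algebra; see also \cite{kmv26}.
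This complements the lower bounds of \cite{npa08}.
For free groups and Bell inequalities, the states they propose are Haar integrals over $N\times N$ unitary matrices.
So there are two parameters, the order $d$ and the size $N$, and the convergence proof does not say how they interact.
The numerical values in \cite{kmmv24} led the authors to expect that many steps would be needed.
Convergence rates have since been obtained for hierarchies over the finite-dimensional Pauli algebra by \cite{klm26} and \cite{almasi26}.
For Bell inequalities no uniform computable rate exists, by \cite{ji20}.
One can still ask which feature of an inequality determines the necessary order.
The matrices at order $d$ have size exponential in $d$, so one might hope that they capture quantum strategies of exponential dimension.

There is also a reason for caution. Large Haar unitaries converge \emph{strongly} to the regular representation of the free group. This is a theorem of \cite{collins14}, following \cite{haagerup05}, with quantitative versions by \cite{bordenave23} and \cite{chen24}.
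Other representations occur only as large deviations, with probability exponentially small in $N$; see \cite{austin25}.
To find the true minimum, the hierarchy must amplify these rare events by a polynomial density.
Analyzing it therefore calls for a form of asymptotic freeness that is uniform over all densities of a given degree.

\paragraph*{\textbf{Contributions}.}
We prove such a statement (Theorem~\ref{t:embed}) and use it to determine when the Haar hierarchies converge.
Let $\lambda_d(f,\phi_N)$ be the bound of order $d$ for the Haar state $\phi_N$. Let $f_{\min}$ be the minimal eigenvalue of $f$, and $f_\red\ge f_{\min}$ the bottom of its spectrum in the regular representation. Then
\[
f_\red-O(d/N)\ \le\ \lambda_d(f,\phi_N)\ \le\ f_{\min}+O(N^2/d^2).
\]
The second inequality holds for $N\ge N_0(f)$ whenever the minimum is attained in finite dimension, which is automatic for free groups.
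The transition occurs exactly when $d$ is proportional to $N$ (Theorem~\ref{t:threshold}).
The rate $N^2/d^2$ is sharp for every correlation Bell inequality with at least three settings on one side (Theorem~\ref{t:xor}). In particular, using size $2d$ at order $d$ works for the CHSH inequality and fails for all of these.

Finally we prove a square law (Theorem~\ref{t:square}). At fixed accuracy, order $d$ of the convergent hierarchy of \cite{kmmv24} is equivalent to optimization over strategies of local dimension $\sqrt d$, up to factors polynomial in the number of settings. No other mixture of Haar states improves on this.

The proof of Theorem~\ref{t:embed} rests on split Casimir operators, which were used in free probability by \cite{biane95}. We show that they satisfy an exact ping-pong relation with the Haar unitaries.
The closest idea known to us is the path-recording oracle of \cite{ma24}, which simulates queries to a Haar unitary up to a small additive error. Our error is relative to the norm of the test polynomial. This is essential, because optimal densities may concentrate on exponentially rare events.

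\section{Haar states and the regular representation}
\label{sec:state}

Let $\Gamma=\Z^{\star p}\star\Z_2^{\star q}$, let $S$ consist of its standard generators and their inverses, and put $n=|S|=2p+q\ge1$.
Write $L_w$ for left translation by $w\in\Gamma$ on $\ell^2(\Gamma)$, or on a multiple of this space.
The trace $\tr$ is not normalized, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

Let $\Omega_N$ be the set of tuples $U=(U_s)_{s\in S}$ in $\unit{N}$ with $U_{s^{-1}}=U_s^*$, and with $\tr U_s=0$ whenever $s=s^{-1}$. If $q>0$, then $N$ is always assumed even.
Each $s\in S$ gives an action of $\unit N$ on $\Omega_N$. A unitary $O$ replaces $(U_s,U_{s^{-1}})$ by $(OU_s,U_{s^{-1}}O^*)$ if $s\ne s^{-1}$, and replaces $U_s$ by $OU_sO^*$ if $s=s^{-1}$.
These actions commute, they are jointly transitive, and their product is simultaneous conjugation.
With ${\rm d}U$ the invariant probability measure, the \emph{Haar state} is
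\[
\phi_N(w)=\frac1N\int_{\Omega_N}\tr w(U)\dd U,\qquad w\in\Gamma.
\]
The cases $q=0$ and $p=0$ are the two families of states in \cite{kmmv24}.

Let $\cP_d$ be the space of functions on $\Omega_N$ that are polynomials of degree at most $d$ in the entries of the $U_s$.
Let $\cH_d$ consist of the $N\times N$ matrices $F$ over $\cP_d$ that are \emph{equivariant}, i.e., $F(OUO^*)=OF(U)O^*$.
Equip $\cH=\bigcup_d\cH_d$ with the inner product $\frac1N\int\tr(F^*F')\dd U$.
Left multiplication by $U_s$ is a unitary on $\cH$, again denoted $U_s$.
If $h\in\C[\Gamma]$ has degree at most $d$, then $F=h(U)$ lies in $\cH_d$ and $\langle F,f(U)F\rangle=\phi_N(h^*fh)$.

For skew-Hermitian $X$, let $\partial^s_X$ be the derivative along $e^{tX}$ for the action attached to $s$, and extend it complex linearly in $X$. Define
\[
J_sF=\frac1N\sum_X X\,\partial^s_XF,\qquad
\Delta_sF=\sum_X(\partial^s_X)^2F,\qquad
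\Delta=\frac1{2N}\sum_{s\in S}\Delta_s .
\]
Here and below, sums over $X$ run through an orthonormal basis of the Hermitian matrices, so $\sum_XXAX=\tr(A)I$.
Informally, $\Delta$ measures the length of a word and $J_s$ tests whether it begins with $s$.

\begin{lemma}\label{l:J}
The operators $J_s$ and $\Delta_s$ are symmetric and preserve every $\cH_d$. Each $\Delta_s$ commutes with all $J_t$ and $\Delta_t$. Moreover:
\begin{enumerate}
\item[(i)] $J_sU_s=U_s(1-J_{s^{-1}})$ and $\Delta U_s=U_s(\Delta+1-2J_{s^{-1}})$ as operators on $\cH$;
\item[(ii)] $\sum_sJ_s\preceq1$;
\item[(iii)] on the eigenspace of $\Delta_s$ for the eigenvalue $c$, the spectrum of $J_s$ is within $3c/N^2$ of $\{0,1\}$;
\item[(iv)] on $\cH_d$ one has $\|1-2J_s\|\le1+2d/N$ and $0\preceq\Delta\preceq d(1+d/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Hermitian $X$, the operator $\partial_X^s$ is symmetric and preserves $\cP_d$. The sums over $X$ do not depend on the basis, so they preserve equivariance. The commutation statement holds because $\Delta_s$ is the Casimir operator of one of several commuting actions.

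(i) If $s\ne s^{-1}$, then $\partial^s_XU_s=XU_s$ and $\partial^{s^{-1}}_XU_s=-U_sX$. If $s=s^{-1}$, then $\partial^s_XU_s=XU_s-U_sX$.
In both cases $\partial^s_X=-\partial^{s^{-1}}_{Y}$ at the point $U$, where $Y=U_s^*XU_s$. Hence
\begin{equation}\label{e:swap}
\frac1N\sum_XXU_s\,\partial^s_XF=-U_sJ_{s^{-1}}F .
\end{equation}
The same formulas, with $\tr U_s=0$ when $s=s^{-1}$, show that the function $U\mapsto U_s$ is fixed by both $J_s$ and $\Delta$.
The Leibniz rule and \eqref{e:swap} give the first identity. They also give
\[
\Delta(U_sF)-U_sF-U_s\Delta F=\frac1N\sum_X\big(XU_s\,\partial^s_XF-U_sX\,\partial^{s^{-1}}_XF\big)=-2U_sJ_{s^{-1}}F .
\]

(ii) Equivariance gives $\sum_s\partial^s_XF=XF-FX$. Thus $\sum_sJ_sF=F-\frac1N\tr(F)I$, and this map is an orthogonal projection.

(iii) We use two standard facts; see \cite{goodman09}. On the irreducible representation $V_\kappa$ of $\unit N$ with highest weight $\kappa_1\ge\dots\ge\kappa_N$, the Casimir operator equals
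\[
c(\kappa)=\sum_a\kappa_a(\kappa_a+N+1-2a)=\sum_a\kappa_a^2+\sum_{a<b}(\kappa_a-\kappa_b).
\]
Also, $\C^N\otimes V_\kappa$ is the sum of the $V_{\kappa+e_i}$ over those $i$ with $i=1$ or $\kappa_{i-1}>\kappa_i$.

The representation on functions attached to $s$ has derivative $X\mapsto-\partial^s_X$. Expanding the Casimir operator of $\C^N\otimes V_\kappa$ shows that $J_s$ acts on $V_{\kappa+e_i}$ as
\begin{equation}\label{e:eig}
-\frac{c(\kappa+e_i)-c(\kappa)-N}{2N}=\frac{i-1-\kappa_i}{N}.
\end{equation}
The pairs $a<i\le b$ give $c(\kappa)\ge(i-1)(N-i+1)$, so $i-1$ is within $2c(\kappa)/N$ of $\{0,N\}$.
Since the $\kappa_a$ are integers, $c(\kappa)\ge\sum_a(\kappa_a^2+\kappa_1-\kappa_a)\ge N\kappa_1$, and likewise $c(\kappa)\ge-N\kappa_N$.
So $|\kappa_i|\le c(\kappa)/N$, and (iii) follows.

(iv) Consider the span of the monomials having $k_t$ factors from $U_t$ for each $t$, where $\sum_tk_t\le d$. It is invariant under all the actions.
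Every $V_\kappa$ occurring in it for the action of $s$ occurs in the tensor product of $k_{s^{-1}}$ copies of $\C^N$ and $k_s$ copies of its dual.
Hence $|\kappa_a|\le d$ and $\sum_a|\kappa_a|\le k_s+k_{s^{-1}}$.
The first bound now follows from \eqref{e:eig}. The second follows by summing $c(\kappa)\le(k_s+k_{s^{-1}})(d+N)$ over $s$.
\end{proof}

\begin{theorem}\label{t:embed}
For all $d\ge1$ and $N$ there are a Hilbert space $\cK$ and an isometry $V:\cH_d\to\ell^2(\Gamma)\otimes\cK$ such that
\[
\|VU_sF-L_sVF\|\le\frac{96\,nd}{N}\,\|F\|\qquad\text{for all }s\in S,\ F\in\cH_{d-1}.
\]
\end{theorem}

\begin{proof}
Put $\beta=12d/N$ and $\theta=n\beta$. We may assume $\theta<1/4$, since otherwise any isometry will do.
Let $\cK_r\subset\cH$ be spanned by the eigenvectors of $\Delta$ with eigenvalue at most $r$. It is finite-dimensional because $\Delta$ is elliptic, and it is zero for $r<0$.
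Put $\cK=\cK_{2d}$. Since $d\le N$, Lemma~\ref{l:J}(iv) gives $\cH_d\subset\cK$ and $\cH_{d-1}\subset\cK_{2d-2}$.

Let $Q_s$ be the spectral projection of $J_s|_\cK$ for $(1/2,\infty)$.
By Lemma~\ref{l:J}(iii), $\sum_s\|J_s-Q_s\|\le\beta$ on every joint eigenspace of the $\Delta_t$ in $\cK$. Therefore $\sum_sQ_s\preceq1+\beta$ by Lemma~\ref{l:J}(ii).
By Lemma~\ref{l:J}(i), $U_s$ sends a joint eigenvector of $(\Delta,J_{s^{-1}})$ with eigenvalues $(r,j)$ to a joint eigenvector of $(\Delta,J_s)$ with eigenvalues $(r+1-2j,1-j)$.
On $\cK$, the number $j$ is within $1/4$ of $\{0,1\}$. Hence, for $r\le2d$,
\begin{equation}\label{e:pp}
U_s^*Q_s\cK_r\subset(1-Q_{s^{-1}})\cK_{r-1/2},\qquad
U_s(1-Q_{s^{-1}})\cK_{2d-2}\subset Q_s\cK .
\end{equation}

Next we make the projections orthogonal. Let $Z:\bigoplus_sQ_s\cK\to\cK$ be the summation map, so $ZZ^*=\sum_sQ_s$.
The block operator $1+\beta-Z^*Z$ is positive semidefinite with diagonal blocks $\beta$. Its other blocks therefore have norm at most $\beta$, and $\|Z^*Z-1\|\le\theta$.
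The isometry $Z'=Z(Z^*Z)^{-1/2}$ satisfies $\|Z'-Z\|\le\theta$.
Let $Q_s'$ project onto the image under $Z'$ of the summand indexed by $s$. These projections are mutually orthogonal, and $\|Q_s'-Q_s\|\le2\theta$.

Let $W_s$ be the unitary polar factor of
\[
Q_s'Q_s+(1-Q_s')(1-Q_s)=1+(Q_s'-Q_s)(2Q_s-1).
\]
Then $W_sQ_sW_s^*=Q_s'$ and $\|W_s-1\|\le4\theta$. Both $Q_s'$ and $W_s$ commute with $\Delta$.
Extend $W_s$ by the identity on $\cK^\perp$ and put $U_s'=W_sU_sW_{s^{-1}}^*$.
Then $U'_{s^{-1}}=(U_s')^*$ and $\|U_s'-U_s\|\le8\theta$, and \eqref{e:pp} holds for $U'$ and $Q'$.

Put $Q_0'=1-\sum_sQ_s'$, and let $\delta_1\in\ell^2(\Gamma)$ be the basis vector at the identity. Define $V$ on $\cK_r$, $r\le2d$, by induction on $\lfloor2r\rfloor$:
\[
VF=\delta_1\otimes F\quad(F\in Q_0'\cK_r),\qquad
VF=L_sV(U_s')^*F\quad(F\in Q_s'\cK_r).
\]
We claim that $V$ is isometric and maps $Q_s'\cK_r$ to vectors supported on reduced words beginning with $s$.
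If $F\in Q_s'\cK_r$, then $(U_s')^*F\in(1-Q'_{s^{-1}})\cK_{r-1/2}$. By induction, its image has norm $\|F\|$ and vanishes on the words beginning with $s^{-1}$.
So $VF$ has the stated support. The images of the different summands are thus orthogonal, which proves the claim.

Finally, $VU_s'F=L_sVF$ for all $F\in\cK_{2d-2}$. If $Q'_{s^{-1}}F=F$, this is the definition of $VF$. If $Q'_{s^{-1}}F=0$, then $U_s'F\in Q_s'\cK$ by \eqref{e:pp}, and it is the definition of $VU_s'F$.
Replacing $U_s'$ by $U_s$ costs at most $8\theta\|F\|$.
\end{proof}

\section{Convergence of the upper bound hierarchies}
\label{sec:hierarchy}

To include Bell inequalities, let $\Lambda=\Gamma_1\times\dots\times\Gamma_k$ be a product of groups as above, and let $n$ be the largest size of their generating sets.
We write $\phi_N$ also for the product of the Haar states of size $N$.
For $f=f^*\in\C[\Lambda]$, let $f_{\min}$ be the minimum of its spectrum in $\Cstarfull(\Gamma_1)\otimes_{\min}\dots\otimes_{\min}\Cstarfull(\Gamma_k)$. Let $f_\red$ be the minimum of its spectrum on $\ell^2(\Lambda)$.
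For a state $\phi$, the generalized eigenvalues of \cite{kmmv24} are
\[
\lambda_d(f,\phi)=\inf_{h\in\C[\Lambda]_d}\frac{\phi(h^*fh)}{\phi(h^*h)},\qquad
\eta_d(f,\phi)=\inf_{P\in\R[t]_d}\frac{\phi(fP(f)^2)}{\phi(P(f)^2)} .
\]
The subscript $d$ bounds the degree, and zero denominators are excluded. If $f$ has degree at most $\ell$, then
\begin{equation}\label{e:compare}
f_{\min}\le\lambda_{\ell d}(f,\phi)\le\eta_d(f,\phi).
\end{equation}
The value $\eta_d(f,\phi)$ depends only on the spectral measure $\nu$ of $f$ in the state $\phi$, and we also denote it by $\eta_d(\nu)$.

\subsection{Orders below the matrix size}

Here we allow coefficients $a_w$ that are $D\times D$ matrices. For $f=\sum_ww\otimes a_w$ put $\|f\|_1=\sum_w\|a_w\|$, and define $f_\red$ on $\ell^2(\Lambda)\otimes\C^D$.

\begin{corollary}\label{c:low}
Let $f=f^*$ have degree at most $\ell\ge1$. Every unit vector $F$ in the tensor product of the $k$ spaces $\cH_d$ and $\C^D$ satisfies
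\[
\langle F,f(U)F\rangle\ge f_\red-96\,n\ell\,\|f\|_1\,\frac{d+\ell}{N}.
\]
In particular, for $D=1$ the right-hand side is a lower bound for $\lambda_d(f,\phi_N)$.
\end{corollary}

\begin{proof}
Let $V$ be the tensor product of the isometries from Theorem~\ref{t:embed} for the degree $d+\ell$ and the identity on $\C^D$.
Applying the theorem once for each letter gives $\|Vw(U)F-L_wVF\|\le96n\ell(d+\ell)/N$ for words $w$ of length at most $\ell$.
Now multiply by $a_w$, sum over $w$, and take the inner product with $VF$.
\end{proof}

The following standard Chebyshev estimate passes between the hierarchy and the mass of a spectral tail.

\begin{lemma}\label{l:cheb}
Let $\nu$ be a probability measure on $[-1,1]$ and $0<\eps\le1$. If $\eta_d(\nu)\ge a+\eps$, then $\nu([-1,a])\le8\eps^{-1}e^{-d\sqrt\eps}$.
\end{lemma}

\begin{proof}
We may assume $a\ge-1$. Let $P(x)=T_d(1+a+\eps-x)$, with $T_d$ the Chebyshev polynomial.
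Then $|P|\le1$ on $[a+\eps,1]$, while $P\ge\frac12(1+\sqrt{2\eps})^d\ge\frac12e^{d\sqrt\eps/2}$ on $[-1,a]$. Hence
\[
0\le\int(x-a-\eps)P^2\dd\nu\le2-\frac\eps4e^{d\sqrt\eps}\,\nu([-1,a]).\qedhere
\]
\end{proof}

\begin{corollary}\label{c:tail}
Let $k=1$, and let $f$ be as in Corollary~\ref{c:low} with $\|f\|_1\le1$. For $0<\eps\le1$, the probability that $f(U)$ has an eigenvalue at most $f_\red-2\eps$ is bounded by
\[
\frac{60ND}{\eps}\exp\Big(-\frac{N\eps^{3/2}}{96\,n\ell^2}\Big).
\]
\end{corollary}

\begin{proof}
Put $d=\lfloor\eps N/(96n\ell^2)\rfloor-1$. If $d<0$, the bound exceeds $1$.
Otherwise let $\nu$ be the expected normalized spectral measure of $f(U)$. Corollary~\ref{c:low}, applied to the $D$ columns of $P(f)$ for $P\in\R[t]_d$, gives $\eta_d(\nu)\ge f_\red-\eps$.
The probability in question is at most $ND\,\nu([-1,f_\red-2\eps])$. Apply Lemma~\ref{l:cheb} and $8e^2<60$.
\end{proof}

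This recovers the absence of outliers for polynomials in Haar unitaries from \cite{collins14}; compare \cite[Theorem 1.5]{chen24}. We will need the explicit dependence on $n$ and $D$.

\subsection{Orders above the matrix size}

Lemma~\ref{l:J} limits the hierarchy even when $d$ is much larger than $N$. The next three statements concern a single factor $\Gamma$.

\begin{proposition}\label{p:gap}
Let $n\ge3$, and let $(y_s)_{s\in S}$ be unitaries on a Hilbert space $\cE$. Every unit vector $F\in\cH_d\otimes\cE$ satisfies
\[
\sum_{s\in S}\|U_sF-y_sF\|^2\ge\frac{(n-2)^2}{n}\Big(\frac{N}{N+2d+2}\Big)^2 .
\]
\end{proposition}

\begin{proof}
Put $R_s=1-2J_s$. By Lemma~\ref{l:J}, $\sum_sR_s\succeq n-2$ and $R_{s^{-1}}=-U_s^*R_sU_s$. Also $R_s$ commutes with $y_s$. Using Lemma~\ref{l:J}(iv) on $\cH_{d+1}$,
\[
2(n-2)\le\sum_s\big(\langle y_sF,R_sy_sF\rangle-\langle U_sF,R_sU_sF\rangle\big)
\le2\Big(1+\frac{2d+2}N\Big)\sum_s\|U_sF-y_sF\| .
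\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

To match this bound, we construct densities that concentrate on tuples which almost contain a given representation.

\begin{lemma}\label{l:ball}
Let $\sigma$ be a unitary representation of $\Gamma$ on $\C^r$, let $N\ge2r$, and let $\iota:\C^r\to\C^N$ be the standard embedding. With probability at least $(1+4/\eps)^{-2nrN}$, one has $\|U_s\iota-\iota\sigma_s\|\le\eps$ for all $s\in S$.
\end{lemma}

\begin{proof}
Since $N\ge2r$, some $U^0\in\Omega_N$ satisfies $U^0_s\iota=\iota\sigma_s$ for all $s$.
A random $U$ is obtained by acting on $U^0$ with $p+q$ independent Haar unitaries $O$. It suffices that $\|O\iota-\iota\|\le\eps/2$ for each of them.
The orbit of $\iota$ lies in the unit ball of a real normed space of dimension $2rN$. So it is covered by at most $(1+4/\eps)^{2rN}$ balls of radius $\eps/2$ centered on it, and these have equal measure.
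\end{proof}

Fix an irreducible $\sigma$ on $\C^r$ and put $g=\sum_{s\in S}(1-s\otimes\overline{\sigma_s})$.
We identify $\C^N\otimes\C^r$ with the $N\times r$ matrices, so that $g(U)\Psi=\sum_s(\Psi-U_s\Psi\sigma_s^*)$.
Let $\mu$ be the expected eigenvalue counting measure of $g(U)$. It has mass $rN$ and support in $[0,2n]$. Put $m(x)=\mu([0,x])$.

\begin{lemma}\label{l:needle}
The following hold with constants independent of $N$, $U$ and $d$.
\begin{enumerate}
\item[(i)] Let $\Psi$ be a unit eigenvector of $g(U)$ with eigenvalue $x$. There is a unitary representation $\sigma'$ on $\C^r$ with $\sigma'_s=\sigma_s+O(\sqrt x)$, such that $r\Psi^*w(U)\Psi=\sigma'(w)+O(x)$ for each fixed $w\in\Gamma$.
\item[(ii)] For some $x_0>0$, the function $m(x)x^{-nrN}$ is nonincreasing on $(0,x_0)$. If $\sigma$ is trivial, one can take $x_0=1$.
\item[(iii)] If $N\ge2r$ and $d\ge1$, some $P\in\R[t]_d$ satisfies $\int P^2\dd\mu=1$ and $\int xP^2\dd\mu=O(N^2/d^2)$.
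\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume that $x$ is small, since otherwise $\sigma'=\sigma$ works.
Put $E_s=U_s\Psi\sigma_s^*-\Psi$ and $G=\Psi^*\Psi$. Then $\sum_s\|E_s\|_2^2=2x$, $\sum_sE_s=-x\Psi$, and
\[
\sigma_sG\sigma_s^*-G=\Psi^*E_s+E_s^*\Psi+E_s^*E_s .
\]
Summing over $s$ gives $\sum_s(G-\sigma_sG\sigma_s^*)=O(x)$.
The linear map applied to $G$ here has the commutant of $\sigma$ as its kernel, and this consists of the scalars. Since $\tr G=1$, we get
\begin{equation}\label{e:gram}
G=I/r+O(x),\qquad \Psi^*E_s+E_s^*\Psi=O(x).
\end{equation}
The isometry $\Theta=\Psi G^{-1/2}=\sqrt r\,\Psi+O(x)$ satisfies $w(U)\Theta=\Theta\sigma(w)+O(\sqrt x)$. Thus $(1-\Theta\Theta^*)w(U)\Theta=O(\sqrt x)$.
It follows that $A(w)=\Theta^*w(U)\Theta$ satisfies $A(ww')=A(w)A(w')+O(x)$.
As $A(s^{-1})=A(s)^*$, the matrix $A(s)$ is within $O(x)$ of its unitary polar factor $\sigma'_s$, and $\sigma'_{s^{-1}}=(\sigma'_s)^*$. These unitaries define $\sigma'$.

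(ii) Freeze $\Psi$ and consider the function $u=\langle\Psi,g(\cdot)\Psi\rangle$ on $\Omega_N$. It satisfies $-\Delta u=n-u$. At the point $U$ we have $\partial^s_{iX}u=-i\tr X(E_s\Psi^*-\Psi E_s^*)$, so
\[
\gamma(\Psi):=\sum_{s,X}(\partial^s_{iX}u)^2=\sum_s\|E_s\Psi^*-\Psi E_s^*\|_2^2
=2\sum_s\Big(\tr(E_sGE_s^*)-\operatorname{Re}\tr\big((\Psi^*E_s)^2\big)\Big).
\]
By \eqref{e:gram}, this is at least $4x/r-O(x^{3/2})$. Hence $\gamma(\Psi)\ge2x/r$ for $x$ below some $x_0$.
If $\sigma$ is trivial, put $a_s=\operatorname{Re}\langle\Psi,U_s\Psi\rangle$. Then $\gamma(\Psi)\ge2\sum_s(1-a_s^2)$ and $x=\sum_s(1-a_s)$. For $x<1$ all $a_s$ are positive, so $\gamma(\Psi)\ge2x$.

Let $\chi\ge0$ be smooth with compact support in $(0,x_0)$, and choose $\varphi$ with $\varphi'(x)=-\int_x^\infty\chi$. Then $\varphi$ is convex and nonincreasing.
Let $(\Psi_j)$ be an orthonormal eigenbasis of $g(U)$, with eigenvalues $x_j$.
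By convexity, $\tr\varphi(g)-\sum_j\varphi(\langle\Psi_j,g\Psi_j\rangle)$ is nonnegative on $\Omega_N$, and it vanishes at $U$.
Since $-\Delta=\frac1{2N}\sum_{s,X}(\partial^s_{iX})^2$, at the point $U$ we obtain
\[
-\Delta\tr\varphi(g)\ge\sum_j\Big((n-x_j)\varphi'(x_j)+\frac{\gamma(\Psi_j)}{2N}\chi(x_j)\Big)
\ge\sum_j\Big(n\varphi'(x_j)+\frac{x_j\chi(x_j)}{rN}\Big).
\]
The left-hand side has integral zero over $\Omega_N$. Hence $\int x\chi\dd\mu\le nrN\int\chi(x)m(x)\dd x$.
So $\mu$ is absolutely continuous on $(0,x_0)$, and $xm'(x)\le nrN\,m(x)$ there.

(iii) Put $\alpha=nrN$. Lemma~\ref{l:ball}, with the test vector $\iota/\sqrt r$, gives $m(x_0/2)\ge e^{-O(N)}$. Also $m\le rN$. Together with (ii), this yields a constant $B\ge1$ such that
\[
0<m(y)\le(By/x)^\alpha\,m(x)\qquad\text{for all }0<x\le y .
\]
Let $l=\lfloor d/(3\alpha)\rfloor$ and $a=2n/(2l+1)^2$, so that $a=O(N^2/d^2)$. Writing $x=2n\sin^2\vartheta$, set
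\[
P(x)=\Big(\frac{\sin(2l+1)\vartheta}{(2l+1)\sin\vartheta}\Big)^{3\alpha}.
\]
This is a polynomial in $x$ of degree $3\alpha l\le d$. On $(0,2n]$ we have $P^2\le(a/x)^{3\alpha}$. For $x\le a$ the quotient is at least $2/\pi$, so $\int P^2\dd\mu\ge64^{-\alpha}m(a)$.
With $M=\sqrt{128B}$, a dyadic decomposition gives
\[
\int_{x>Ma}xP^2\dd\mu\le\sum_{j\ge0}2^{j+1}Ma\,(2^jM)^{-3\alpha}\,(2^{j+1}BM)^{\alpha}m(a)\le4Ma\cdot64^{-\alpha}m(a).
\]
Therefore $\int xP^2\dd\mu\le5Ma\int P^2\dd\mu$, and it remains to normalize $P$.
\end{proof}

Return to the product $\Lambda$. We say that $f_{\min}$ is \emph{attained in finite dimension} if it is an eigenvalue of $f$ in a tensor product of finite-dimensional representations of the $\Gamma_j$.
This always holds for $k=1$, by the argument of \cite{choi80}; see also \cite{fritz14}.
Indeed, let $v$ be a unit vector in a representation $\pi$ with $\langle v,\pi(f)v\rangle=f_{\min}$, and put $\cY=\pi(\C[\Gamma]_{\deg f})v$.
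The restrictions of the $\pi(s)$ to $\cY+\pi(s^{-1})\cY$ extend to a representation on the finite-dimensional space $\cY+\sum_s\pi(s)\cY$, in which $v$ gives the same value.
In particular, finite-dimensional representations separate each $\Cstarfull(\Gamma_j)$. So for every $k$, $f_{\min}$ is the infimum of the eigenvalues of $f$ in their tensor products.

\begin{theorem}\label{t:rate}
Suppose that $f_{\min}$ is attained in finite dimension. There are $C$ and $N_0$, depending only on $f$ and $\Lambda$, such that
\[
\lambda_d(f,\phi_N)\le f_{\min}+C\,\frac{N^2}{d^2}\qquad\text{for all }d\ge1,\ N\ge N_0 .
\]
\end{theorem}

\begin{proof}
Let $v$ be a unit eigenvector for $f_{\min}$ in $\sigma=\sigma_1\otimes\dots\otimes\sigma_k$, where we may take each $\sigma_j$ irreducible. Put $r=\dim\sigma$ and $N_0=2r$.
Let $g_j$ and $P_j$ be given by Lemma~\ref{l:needle}(iii) for $\sigma_j$.
Then $P_1(g_1)\otimes\dots\otimes P_k(g_k)$ is an $r\times r$ matrix over $\C[\Lambda]_{kd}$. Multiply it on the left by $v^{\mathsf T}$ to obtain a row $(h_1,\dots,h_r)$.
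For $a\in\C[\Lambda]$,
\begin{equation}\label{e:sum}
\sum_{i=1}^r\tr\,(h_i^*ah_i)(U)=\sum_{\Psi}P_1(x_1)^2\cdots P_k(x_k)^2\,\langle\Psi v,a(U)\Psi v\rangle .
\end{equation}
Here $\Psi=\Psi_1\otimes\dots\otimes\Psi_k$, and $\Psi_j$ runs through an orthonormal eigenbasis of $g_j(U)$, with eigenvalue $x_j$.

Put $x=\sum_jx_j$. Lemma~\ref{l:needle}(i) gives a product representation $\sigma'$ within $O(\sqrt x)$ of $\sigma$ such that
\[
r\langle\Psi v,a(U)\Psi v\rangle=\langle v,\sigma'(a)v\rangle+O(x).
\]
For $a=1$ this is $1+O(x)$. For $a=f-f_{\min}$ it is $O(x)$. Indeed, the tuples $(\sigma_1',\dots,\sigma_k')$ form a compact smooth manifold, a finite union of products of unitary groups and Grassmannians. On it, $\langle v,\sigma'(a)v\rangle$ is a smooth nonnegative function vanishing at $\sigma$.

Integrate \eqref{e:sum} over $U$. By Lemma~\ref{l:needle}(iii), the quantity $rN^k\sum_i\phi_N(h_i^*ah_i)$ is $1+O(N^2/d^2)$ for $a=1$, and $O(N^2/d^2)$ for $a=f-f_{\min}$.
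If $d/N$ is large, one of the $h_i$ shows that $\lambda_{kd}(f,\phi_N)-f_{\min}=O(N^2/d^2)$.
The theorem follows because $\lambda_d(f,\phi_N)$ is nonincreasing in $d$ and bounded by $\|f\|_1$.
\end{proof}

\subsection{The convergence threshold}

\begin{theorem}\label{t:threshold}
Let $n\ge3$, and let $N_d\to\infty$ be a sequence of matrix sizes.
\begin{enumerate}
\item[(i)] $\lambda_d(f,\phi_{N_d})\to f_{\min}$ for every $f=f^*\in\C[\Lambda]$ if and only if $d/N_d\to\infty$.
\item[(ii)] $\lambda_d(f,\phi_{N_d})\to f_{\red}$ for every $f=f^*\in\C[\Lambda]$ if and only if $d/N_d\to0$.
\end{enumerate}
Both statements also hold with $\eta_d$ in place of $\lambda_d$.
\end{theorem}

\begin{proof}
By \eqref{e:compare}, it suffices to prove upper estimates for $\eta_d$ and lower estimates for $\lambda_d$.

(i) Normalize $\|f\|_1\le1$ and fix $\eps\in(0,1]$. Some finite-dimensional product representation gives $f$ an eigenvalue at most $f_{\min}+\eps$.
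By Lemma~\ref{l:ball}, the spectral measure of $f$ in $\phi_N$ gives $[-1,f_{\min}+2\eps]$ mass at least $e^{-CN}$ for large $N$, where $C=C(f,\eps)$.
Lemma~\ref{l:cheb} then yields $\eta_d(f,\phi_N)<f_{\min}+3\eps$ once $d/N$ is large.

Conversely, take a factor with $|S|\ge3$ and $f=\sum_{s\in S}(1-s)=\frac12\sum_{s\in S}(1-s)^*(1-s)$, so $f_{\min}=0$.
By Proposition~\ref{p:gap} with $y_s=1$, convergence to $0$ forces $d/N_d\to\infty$.

(ii) By \cite{voiculescu91}, $\phi_N$ converges on $\C[\Lambda]$ to the canonical trace $\tau$, which is faithful on the reduced C*-algebra. Testing with a fixed polynomial gives
\begin{equation}\label{e:limsup}
\limsup_{d\to\infty}\eta_d(f,\phi_{N_d})\le f_\red\qquad\text{whenever }N_d\to\infty .
\end{equation}
If $d/N_d\to0$, Corollary~\ref{c:low} gives the matching lower estimate.

Conversely, suppose $d\ge tN_d$ along a subsequence, where $t>0$. After omitting generators, we may consider a single factor with $n\in\{3,4\}$.
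Take $f=\sum_s(1-s)$, which is the element $g$ for the trivial representation. By \cite{kesten59}, $f_\red=n-2\sqrt{n-1}$, and this lies in $(0,1)$.
For small $\eps>0$, the convergence $\phi_N\to\tau$ gives $m(f_\red+\eps)\ge c_\eps N$ for large $N$, with $c_\eps>0$.
Lemma~\ref{l:needle}(ii) then gives $m(f_\red-2\eps)\ge c_\eps Ne^{-C\eps N}$, with $C$ absolute.
Choose $\eps$ so small that $C\eps<t\sqrt{\eps/8}$. Lemma~\ref{l:cheb}, applied to $f/8$, shows that $\eta_d(f,\phi_{N_d})<f_\red-\eps$ for all large $d$ in the subsequence.
\end{proof}

\begin{remark}
The same phenomenon affects the abstract criterion in the preprint \cite[Theorem 1]{kmmv24}. Its hypothesis, that the states are separating and each weakly dominates the previous one, is not sufficient as stated.
Let $\phi$ be a faithful state on $\Cstarfull(\Gamma)$, and let $f=c-\sum_ss$ with $2\sqrt{n-1}<c<n$. Then $f_{\min}<0<f_\red$.
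The states $(1-t_d)\tau+t_d\phi$ with $0<t_d<1$ satisfy the hypothesis. But $\tau(h^*fh)$ is positive definite on $\C[\Gamma]_d$, so all the bounds are positive if $t_d\to0$ fast enough.
The averaged sequences in \cite[(1)]{kmmv24} are not affected, because they converge in norm to a faithful state.
\end{remark}

\subsection{Bell inequalities}
\label{sec:bell}

Now let $\Lambda=\Z_2^{\star n_1}\times\Z_2^{\star n_2}$, generated by the binary observables $b_i$ and $c_j$ of two parties.
We begin with \emph{correlation inequalities}, $f=\sum_{i,j}M_{ij}\,b_i\otimes c_j$, where $M$ is a real matrix with no zero row or column.

\begin{theorem}\label{t:xor}
Let $f$ be a correlation inequality with $\max\{n_1,n_2\}\ge3$. There are $c,C>0$ and $N_0$ such that
\[
c\,\min\{1,N/d\}^2\le\lambda_d(f,\phi_N)-f_{\min}\le C\,\min\{1,N/d\}^2\qquad\text{for all }d\ge1,\ N\ge N_0 .
\]
\end{theorem}

\begin{proof}
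By \cite{tsirelson87}, $f_{\min}$ is attained in finite dimension and equals the minimum of $\sum M_{ij}\langle u_i,v_j\rangle$ over real unit vectors. The upper estimate follows from Theorem~\ref{t:rate}.

For the lower estimate, assume $n_1\ge3$. We use the dual of this semidefinite program, as in \cite{wehner06} and \cite{slofstra11}. It provides real vectors $\alpha,\beta$ with
\[
\begin{pmatrix}\diag\alpha&M\\M^{\mathsf T}&\diag\beta\end{pmatrix}\succeq0,\qquad
\sum_i\alpha_i+\sum_j\beta_j=-2f_{\min}.
\]
All $\alpha_i$ are positive, since $M$ has no zero row. Put $z_i=-\alpha_i^{-1}\sum_jM_{ij}c_j$. Completing squares gives
\[
2(f-f_{\min})\succeq\sum_i\alpha_i(b_i\otimes1-1\otimes z_i)^2 .
\]
Let $\cE$ be the completion of the space $\cH$ of the second party, and let $y_i$ be the sign of $z_i$ on $\cE$, with the sign of $0$ taken to be $1$.
For $b=\pm1$ and real $z$ we have $|b-\operatorname{sign}z|\le2|b-z|$. Hence every $F\in\cH_d\otimes\cE$ satisfies
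\[
\langle F,(f-f_{\min})F\rangle\ge\frac18\sum_i\alpha_i\|b_iF-y_iF\|^2 .
\]
Now apply Proposition~\ref{p:gap}.
\end{proof}

If $n_1,n_2\le2$, then $\Lambda$ is amenable and $f_\red=f_{\min}$, so \eqref{e:limsup} gives convergence.
Consider therefore the states $\phi_{2d}$ of \cite[Section 3.2]{kmmv24}, used at order $d$ without averaging.
They yield the quantum value of a correlation inequality if and only if each party has at most two settings.

Averaging restores convergence. The averaged sequence of \cite{kmmv24} is
\[
\psi_d=\Big(\frac{2^d}{2^d-1}\sum_{i=1}^d2^{-i}\phi_{2i}\Big)^{\otimes2},
\]
with one tensor factor for each party. More generally, call a state a \emph{Haar mixture} if it is a countable convex combination of the products $\phi_N\otimes\phi_{N'}$.
For a Bell operator $f$ and $r\ge1$, let $f^{(r)}$ be its least eigenvalue over all choices of observables on local spaces of dimension at most $r$.

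\begin{theorem}\label{t:square}
There is an absolute constant $C$ with the following property. Let $n\ge\max\{n_1,n_2,2\}$ and $0<\eps\le1$. Let
\[
f=\sum_{i=0}^{n_1}\sum_{j=0}^{n_2}f_{ij}\,b_i\otimes c_j,\qquad b_0=c_0=1,\quad f_{ij}\in\R,\quad\sum_{i,j}|f_{ij}|\le1 .
\]
\begin{enumerate}
\item[(i)] If $r$ is a positive integer and $d\ge Cn\,r^2\eps^{-1/2}\log(2/\eps)$, then $\lambda_d(f,\psi_d)\le f^{(r)}+\eps$.
\item[(ii)] If $d\ge1$ and $r\ge n^{C/\sqrt\eps}\sqrt d$, then $\lambda_d(f,\phi)\ge f^{(r)}-\eps$ for every Haar mixture $\phi$.
\end{enumerate}
Both statements also hold with $\eta_d$ in place of $\lambda_d$.
\end{theorem}

\begin{proof}
(i) Apply Lemma~\ref{l:ball} with $N=2r$ and accuracy $\eps/4$ to both parties of an optimal strategy for $f^{(r)}$.
The state $\psi_d$ gives weight at least $4^{-r}$ to $\phi_{2r}\otimes\phi_{2r}$. So the spectral measure $\nu$ of $f$ satisfies
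\[
\nu([-1,f^{(r)}+\eps/2])\ge4^{-r}(2r)^{-2}(1+16/\eps)^{-8nr^2}.
\]
Lemma~\ref{l:cheb} gives $\eta_{\lfloor d/2\rfloor}(\nu)<f^{(r)}+\eps$, and \eqref{e:compare} completes the proof.

(ii) By \eqref{e:compare} it suffices to treat $\lambda_d$. We prove the bound with $25\eps$ in place of $\eps$, which only changes $C$.
Adding unused settings can only lower $\lambda_d$, so assume $n_1=n_2=n$.
It suffices to consider $\phi=\phi_N\otimes\phi_{N'}$, and by symmetry we take $N\ge N'$.
If $N\le r$, the claim holds pointwise under the integral. So assume $N>r$.

Fix the tuple $U'\in\Omega_{N'}$ of the second party. Then $f$ becomes a polynomial of degree at most one in the $b_i$, with coefficients of size $N'$ and $\|f\|_1\le1$.
From now on $f(U)$ and $f_\red$ refer to this polynomial, and $e(U)$ is the least eigenvalue of $f(U)$.
Given $h\in\C[\Lambda]_d$, let $\omega$ be the probability measure on $\Omega_N$ with density proportional to $\|h(U,U')\|_2^2$; we ignore those $U'$ for which this vanishes identically.
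It is enough to show that
\begin{equation}\label{e:goal}
\int e\dd\omega\ge f^{(r)}-25\eps .
\end{equation}

\emph{Step 1: compression and localization.}
Let the $b_i$ act on any Hilbert space $\cX$, and call $\langle\xi,f\xi\rangle$ the energy of a unit vector $\xi\in\cX\otimes\C^{N'}$.
If $\xi$ has Schmidt rank at most $r$, its energy is at least $f^{(r)}$.
To see this, compress all observables to the Schmidt supports. The energy is affine in each of the resulting Hermitian contractions. So they can be replaced one at a time by Hermitian unitaries without increasing it.

Next suppose that $\cX=\bigoplus_{j\ge0}\cX_j$ and each $b_i$ is block tridiagonal. Put $R=\lceil\eps^{-1/2}\rceil$.
We claim that $\xi$ can be replaced by a unit vector supported on at most $R$ consecutive layers, at an energy cost of at most $10\eps$.
This is the usual localization by a sliding window.
Let $u\in\ell^2(\Z)$ be the unit vector proportional to $\sin(\pi j/(R+1))$ for $1\le j\le R$ and zero elsewhere. Then $\zeta:=\sum_ju(j)u(j+1)=\cos(\pi/(R+1))$.
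Let $\xi_j$ be the components of $\xi$, and put $\xi^t=\sum_ju(j-t)\xi_j$ for $t\in\Z$. Then $\sum_t\|\xi^t\|^2=1$ and
\[
\sum_t\langle\xi^t,f\xi^t\rangle=\zeta\langle\xi,f\xi\rangle+(1-\zeta)\sum_j\langle\xi_j,f\xi_j\rangle\le\langle\xi,f\xi\rangle+\pi^2/R^2 .
\]
One of the $\xi^t$, once normalized, proves the claim.

Apply this to the regular representation, with the spheres of the Cayley tree as layers. Any $R$ consecutive spheres split into connected components with at most $n^R\le r$ vertices, and $f$ does not couple different components. Hence
\begin{equation}\label{e:red}
f_\red\ge f^{(r)}-10\eps .
\end{equation}

\emph{Step 2: $\omega$ stays close to typical tuples.}
Let $\mathcal G=\{U: e(U)\ge f_\red-2\eps\}$. Since $N'\le N$ and $N\ge n^{C/\sqrt\eps}$, Corollary~\ref{c:tail} shows that $\mathcal G$ has Haar measure at least $1/2$ when $C$ is large. Put
\[
\dist(U)^2=\min_{U^0\in\mathcal G}\sum_i\|U_i-U_i^0\|_2^2 .
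\]
A $1$-Lipschitz function on $\unit N^n$, for the $\ell^2$-sum of the Hilbert--Schmidt metrics, deviates from its mean by at least $t$ with probability at most $2e^{-cNt^2}$, where $c>0$ is absolute \cite[Theorem 5.17]{meckes19}.
The function $\dist$ is $2$-Lipschitz in the conjugating unitaries and vanishes with probability at least $1/2$. Therefore $\int e^{c_1N\dist(U)^2}\dd U\le2$ for an absolute $c_1>0$.

The space $\cP_d$ is invariant under a transitive group, so its reproducing kernel equals $\dim\cP_d$ on the diagonal.
The density of $\omega$ is a sum of squared moduli of elements of $\cP_d$, so it is at most $\dim\cP_d$.
With $y=N/\sqrt d\ge1$, we have $\dim\cP_d\le\binom{nN^2+d}{d}\le(6ny^2)^d$. Jensen's inequality now gives
\[
\int\dist^2\dd\omega\le\frac{\log(2\dim\cP_d)}{c_1N}\le\frac{\sqrt d}{c_1}\cdot\frac{\log(12ny^2)}{y}\le C_1n\sqrt d ,
\]
with $C_1$ absolute. By Markov's inequality, outside a set of $\omega$-measure at most $\eps$,
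\begin{equation}\label{e:close}
\dist(U)^2\le C_1n\sqrt d/\eps .
\end{equation}

\emph{Step 3: rounding.}
Let $U$ satisfy \eqref{e:close}, and let $U^0\in\mathcal G$ be a nearest tuple.
Let $\cX_0\subset\C^N$ be spanned by the eigenvectors of the matrices $U_i-U_i^0$ whose eigenvalues exceed $\eps$ in modulus. Then $\dim\cX_0\le C_1n\sqrt d/\eps^3$.
Let $\cY_j$ be the span of the spaces $w(U)\cX_0$ over words of length at most $j$. For large $C$,
\[
\dim\cY_{R-1}\le C_1n^{R+1}\sqrt d/\eps^3\le r .
\]
Put $\cX_j=\cY_j\ominus\cY_{j-1}$ for $0<j<R$, and $\cX_R=\cY_{R-1}^\perp$. The Hermitian matrices $U_i$ are block tridiagonal for these layers.

By Step 1, some unit vector supported on at most $R$ consecutive layers has energy at most $e(U)+10\eps$.
If these layers include $\cX_0$, the vector lies in $\cY_{R-1}\otimes\C^{N'}$, and its energy is at least $f^{(r)}$.
Otherwise it lies in $\cX_0^\perp\otimes\C^{N'}$, where each $U_i-U_i^0$ has norm at most $\eps$. Its energy is then at least
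\[
e(U^0)-\eps\ge f_\red-3\eps\ge f^{(r)}-13\eps
\]
by \eqref{e:red}. In both cases $e(U)\ge f^{(r)}-23\eps$.
On the exceptional set we use $e(U)\ge-1\ge f^{(r)}-2$. This proves \eqref{e:goal}.
\end{proof}

For fixed $\eps$, the conditions in Theorem~\ref{t:square} read $d\ge r^2\operatorname{poly}(n)$ and $d\le r^2/\operatorname{poly}(n)$.
These polynomial factors can be negligible compared with $r$. Indeed, \cite{cleve26} show that approximating the quantum value of binary games to a fixed accuracy is undecidable, so the necessary dimension has no computable bound in terms of $n$.
The exponent $2$ is therefore exact.
Although its matrices have size exponential in $d$, the Haar hierarchy at order $d$ reaches only what strategies of dimension $\sqrt d\,\operatorname{poly}(n)$ already achieve.

Two questions are left open. We have not determined the limit of $\lambda_d(f,\phi_N)$ when $d/N$ tends to a positive constant. We also do not know whether the factor $n^{C/\sqrt\eps}$ in Theorem~\ref{t:square} can be replaced by a polynomial in $n$ and $1/\eps$.

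\begin{thebibliography}{99}

\bibitem[{Almasi et~al.(2026)}]{almasi26}
Almasi, A., Bug\'ar, D., Rouz\'e, C., and Brown, P. (2026).
\newblock Convergence rates of sum-of-Hermitian-squares hierarchies for the Pauli algebra.
\newblock arXiv:2606.04940.

\bibitem[{Austin(2025)}]{austin25}
Austin, T. (2025).
\newblock Annealed almost periodic entropy.
\newblock Preprint.

\bibitem[{Biane(1995)}]{biane95}
Biane, P. (1995).
\newblock Representations of unitary groups and free convolution.
\newblock \emph{Publ. Res. Inst. Math. Sci.}, 31, 63--79.

\bibitem[{Bordenave and Collins(2023)}]{bordenave23}
Bordenave, C. and Collins, B. (2023).
\newblock Norm of matrix-valued polynomials in random unitaries and permutations.
\newblock arXiv:2304.05714.

\bibitem[{Chen et~al.(2024)}]{chen24}
Chen, C.F., Garza-Vargas, J., and van Handel, R. (2024).
\newblock A new approach to strong convergence II. The classical ensembles.
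\newblock arXiv:2412.00593.

\bibitem[{Choi(1980)}]{choi80}
Choi, M.D. (1980).
\newblock The full C*-algebra of the free group on two generators.
\newblock \emph{Pacific J. Math.}, 87, 41--48.

\bibitem[{Cleve et~al.(2026)}]{cleve26}
Cleve, R., Culf, E., and Taller, A. (2026).
\newblock XOR games at full tilt: the hardness of binary nonlocal games.
\newblock arXiv:2607.06876.

\bibitem[{Collins and Male(2014)}]{collins14}
Collins, B. and Male, C. (2014).
\newblock The strong asymptotic freeness of Haar and deterministic matrices.
\newblock \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 47, 147--163.

\bibitem[{de~Klerk and Laurent(2020)}]{deklerk20}
de~Klerk, E. and Laurent, M. (2020).
\newblock Worst-case examples for Lasserre's measure-based hierarchy for polynomial optimization on the hypercube.
\newblock \emph{Math. Oper. Res.}, 45, 86--98.

\bibitem[{Fritz et~al.(2014)}]{fritz14}
Fritz, T., Netzer, T., and Thom, A. (2014).
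\newblock Can you compute the operator norm?
\newblock \emph{Proc. Amer. Math. Soc.}, 142, 4265--4276.

\bibitem[{Goodman and Wallach(2009)}]{goodman09}
Goodman, R. and Wallach, N.R. (2009).
\newblock \emph{Symmetry, Representations, and Invariants}.
\newblock Springer.

\bibitem[{Gribling et~al.(2026)}]{gribling26}
Gribling, S., Klep, I., and Kumar, P. (2026).
\newblock Convergence rates for Lasserre's upper-bound hierarchy on $\R^d$ with Gaussian measure.
\newblock arXiv:2610.22030.

\bibitem[{Haagerup and Thorbj{\o}rnsen(2005)}]{haagerup05}
Haagerup, U. and Thorbj{\o}rnsen, S. (2005).
\newblock A new application of random matrices: ${\rm Ext}(C^*_{\rm red}(F_2))$ is not a group.
\newblock \emph{Ann. of Math.}, 162, 711--775.

\bibitem[{Ji et~al.(2020)}]{ji20}
Ji, Z., Natarajan, A., Vidick, T., Wright, J., and Yuen, H. (2020).
\newblock MIP*=RE.
\newblock arXiv:2001.04383.

\bibitem[{Kesten(1959)}]{kesten59}
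Kesten, H. (1959).
\newblock Symmetric random walks on groups.
\newblock \emph{Trans. Amer. Math. Soc.}, 92, 336--354.

\bibitem[{Klep et~al.(2024)}]{kmmv24}
Klep, I., Magron, V., Mass\'e, G., and Vol\v{c}i\v{c}, J. (2024).
\newblock Upper bound hierarchies for noncommutative polynomial optimization.
\newblock arXiv:2402.02126.

\bibitem[{Klep et~al.(2026a)}]{klm26}
Klep, I., Leijenhorst, N., and Magron, V. (2026a).
\newblock Quantitative semidefinite certificates for ground-state energies of Pauli Hamiltonians.
\newblock arXiv:2605.29959.

\bibitem[{Klep et~al.(2026b)}]{kmv26}
Klep, I., Magron, V., and Vol\v{c}i\v{c}, J. (2026b).
\newblock Complete upper bound hierarchies for spectral minimum in noncommutative polynomial optimization.
\newblock \emph{J. Math. Anal. Appl.}, 563, 130794.

\bibitem[{Lasserre(2011)}]{lasserre2011new}
Lasserre, J.B. (2011).
\newblock A new look at nonnegativity on closed sets and polynomial optimization.
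\newblock \emph{SIAM J. Optim.}, 21, 864--885.

\bibitem[{Lasserre(2021)}]{lasserre2021connecting}
Lasserre, J.B. (2021).
\newblock Connecting optimization with spectral analysis of tri-diagonal matrices.
\newblock \emph{Math. Program.}, 190, 795--809.

\bibitem[{Ma and Huang(2024)}]{ma24}
Ma, F. and Huang, H.Y. (2024).
\newblock How to construct random unitaries.
\newblock arXiv:2410.10116.

\bibitem[{Meckes(2019)}]{meckes19}
Meckes, E.S. (2019).
\newblock \emph{The Random Matrix Theory of the Classical Compact Groups}.
\newblock Cambridge University Press.

\bibitem[{Navascu\'es et~al.(2008)}]{npa08}
Navascu\'es, M., Pironio, S., and Ac\'{\i}n, A. (2008).
\newblock A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations.
\newblock \emph{New J. Phys.}, 10, 073013.

\bibitem[{Slofstra(2011)}]{slofstra11}
Slofstra, W. (2011).
\newblock Lower bounds on the entanglement needed to play XOR non-local games.
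\newblock \emph{J. Math. Phys.}, 52, 102202.

\bibitem[{Slot and Laurent(2022)}]{slot22}
Slot, L. and Laurent, M. (2022).
\newblock Improved convergence analysis of Lasserre's measure-based upper bounds for polynomial minimization on compact sets.
\newblock \emph{Math. Program.}, 193, 831--871.

\bibitem[{Tsirelson(1987)}]{tsirelson87}
Tsirelson, B.S. (1987).
\newblock Quantum analogues of the Bell inequalities. The case of two spatially separated domains.
\newblock \emph{J. Soviet Math.}, 36, 557--570.

\bibitem[{Voiculescu(1991)}]{voiculescu91}
Voiculescu, D. (1991).
\newblock Limit laws for random matrices and free products.
\newblock \emph{Invent. Math.}, 104, 201--220.

\bibitem[{Wehner(2006)}]{wehner06}
Wehner, S. (2006).
\newblock Tsirelson bounds for generalized Clauser-Horne-Shimony-Holt inequalities.
\newblock \emph{Phys. Rev. A}, 73, 022110.

\end{thebibliography}

\end{document}
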